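# Constant inertia in the extragradient method: the exact parameter range and the cost of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial extragradient method of Dong, Gibali, Jiang and Tang, in which multiples $a$ and $b$ of the last displacement are added inside the first and the second projection. Their convergence theorem requires summable inertial parameters. We keep $a,b\ge0$ and the step size $\gamma$ constant. The method then converges weakly on every solvable monotone $L$-Lipschitz variational inequality in Hilbert space, for all sufficiently small $\gamma L$, if and only if $b<1$ and $2(1-b)(1+a-b)>1+b$. For the best choice of $a$, the largest safe value of $\gamma L$ has exact order $(1-b)^2$, whereas without constraints it has exact order $(1-b)^{3/2}$. The gap is shown by an explicit rotating orbit in $\mathbb R^4$. Finally, we show that for $b\ge1/2$ the subgradient extragradient version has no safe step size, whatever the value of $a$.

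## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$. The variational inequality (VI) problem asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The extragradient method of Korpelevich [11] solves (1.1) when $F$ is monotone and $L$-Lipschitz and a solution exists. Dong, Gibali, Jiang and Tang [6] showed that weak convergence and the $O(1/t)$ rate survive summable perturbations inside both projections. Taking the perturbations proportional to the last displacement, they obtained the inertial method

$$\begin{cases}y^k=P_C\big(x^k-\gamma_kF(x^k)+\alpha_k^{(1)}(x^k-x^{k-1})\big),\\ x^{k+1}=P_C\big(x^k-\gamma_kF(y^k)+\alpha_k^{(2)}(x^k-x^{k-1})\big).\end{cases}\tag{1.2}$$

They proved its convergence for summable inertial parameters [6, Section 4.2], and did the same for the subgradient extragradient method of Censor, Gibali and Reich [4] in [6, Section 5.3]. Summable inertia dies out, so it is natural to ask how much inertia can be kept forever.

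The classical bound for persistent inertia is $1/3$, found by Alvarez and Attouch [1] for the proximal point method. It reappears for unrelaxed methods with monotone Lipschitz operators [3, 13]. Larger values have been reached by under-relaxation [3] or by correction terms [14]. A relaxed extragradient method with one inertial parameter is studied in [7], and fixed point iterations with two are studied in [5]. Huang and Zhang [9] treat a family containing the constant-parameter form of (1.2) under strong monotonicity. Extragradient methods with momentum are analysed spectrally on unconstrained games in [2]. We know of no earlier determination of the parameter range of (1.2) for merely monotone problems.

We take $\alpha_k^{(1)}=a\ge0$, $\alpha^{(2)}_k=b\ge0$ and $\gamma_k=\gamma$, and prove the following.

* Some positive bound on $\gamma L$ guarantees weak convergence on all solvable monotone Lipschitz problems exactly when
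$$b<1\quad\text{and}\quad 2(1-b)(1+a-b)>1+b.\tag{1.3}$$
For $a=b$ this reads $b<1/3$. However, every $b<1$ is admissible if $a$ is large enough.
* After optimizing over $a$, the best such bound lies between $(1-b)^2/80$ and $512(1-b)^2$. For $C=\mathcal H$ its order is $(1-b)^{3/2}$. Thus a step size tuned on unconstrained problems can be too large by an unbounded factor.
* For the subgradient extragradient version, no such bound exists if $b\ge1/2$.

The convergence proof compares $y^k$ with an average of *future* iterates. Testing the iteration against such an average is a noncausal multiplier argument in the spirit of Zames and Falb [15]; see [12] for multipliers in optimization. In the main example we prescribe a rotating orbit and then fit a problem to it, as Goujaud, Taylor and Dieuleveut [8] did for the heavy-ball method.

Section 2 collects standard tools. Section 3 proves convergence and the $O(1/t)$ rate. Section 4 gives the matching examples, and Section 5 deals with the subgradient extragradient method.

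## 2 Preliminaries

The normal cone of $C$ at $x\in C$ is $N_C(x)=\{n:\langle n,z-x\rangle\le0\ \text{for all }z\in C\}$. The projection $P_C$ is nonexpansive, and $x=P_C(z)$ if and only if $x\in C$ and $z-x\in N_C(x)$.

**Lemma 2.1** (Minty). *Let $F$ be continuous on $C$. If $\hat x\in C$ and $\langle F(x),x-\hat x\rangle\ge0$ for all $x\in C$, then $\hat x$ solves (1.1).*

**Lemma 2.2** (Opial). *Let $D\subseteq\mathcal H$ be nonempty. If $\lim_k\|x^k-x\|$ exists for each $x\in D$ and all weak cluster points of $\{x^k\}$ lie in $D$, then $\{x^k\}$ converges weakly to a point of $D$.*

**Lemma 2.3** (Kato [10]). *If $B$ is a bounded linear operator on a Hilbert space and $\langle Bf,f\rangle\le0$ for all $f$, then $\|Bf\|^2\le2\|f\|\,\|B^2f\|$ for all $f$.*

**Lemma 2.4** (Schur–Cohn). *If both roots of the complex polynomial $\lambda^2-B\lambda+D$ lie in the open unit disc, then $|B-D\bar B|<1-|D|^2$.*

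*Proof.* Let the roots be $\lambda_1,\lambda_2$, with moduli $r_1,r_2$. Then $B-D\bar B=\lambda_1(1-r_2^2)+\lambda_2(1-r_1^2)$. Its modulus is at most $(r_1+r_2)(1-r_1r_2)<1-r_1^2r_2^2$. $\Box$

## 3 The extragradient method with constant inertia

We use the same conditions on the problem as [6].

**Condition 3.1.** Problem (1.1) has a solution.

**Condition 3.2.** $F$ is monotone on $C$.

**Condition 3.3.** $F$ is Lipschitz on $C$ with constant $L>0$.

**Algorithm 3.4.** Fix $a,b\ge0$ and $\gamma>0$.

**Step 0.** Choose $x^0,x^1\in C$ and set $k=1$.

**Step 1.** Compute
$$y^k=P_C\big(x^k-\gamma F(x^k)+a(x^k-x^{k-1})\big),$$
$$x^{k+1}=P_C\big(x^k-\gamma F(y^k)+b(x^k-x^{k-1})\big).$$

**Step 2.** Increase $k$ by one and repeat Step 1.

In contrast with [6], there is no line search, and the inertial term is not normalized when $\|x^k-x^{k-1}\|>1$. Throughout the paper we write

$$G=\gamma F,\quad h=\gamma L,\quad \eta=1-b,\quad\delta=a-b,\quad s=1+\delta,\quad\kappa=2\eta s-(1+b).$$

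Thus (1.3) says that $\eta>0$ and $\kappa>0$. It implies

$$\eta s>\tfrac12,\qquad\delta>-\tfrac12,\qquad\kappa\le2s-1\le s^2.\tag{3.1}$$

### 3.1 Convergence analysis

In Lemmas 3.5–3.8 we assume Conditions 3.1–3.3, (1.3) and $h\le1/2$. Put

$$d^k=x^k-x^{k-1},\qquad c^k=d^{k+1}-d^k,\qquad w^k=d^{k+1}-bd^k,$$
$$e^k=y^k-x^{k+1}-\delta d^k,\qquad g^k=G(x^k)-G(y^k).$$

The two projections give normal vectors

$$n^k=-w^k-G(y^k)\in N_C(x^{k+1}),\qquad m^k=x^k+ad^k-G(x^k)-y^k\in N_C(y^k).$$

They satisfy

$$n^k-m^k=e^k+g^k,\qquad \ell_k:=\langle n^k,x^{k+1}-y^k\rangle\ge0.\tag{3.2}$$

Nonexpansiveness of $P_C$ gives $\|x^{k+1}-y^k\|\le|\delta|\|d^k\|+h\|x^k-y^k\|$. Hence

$$\|x^k-y^k\|\le2\big(\|d^{k+1}\|+|\delta|\|d^k\|\big),\qquad\|g^k\|\le h\|x^k-y^k\|.\tag{3.3}$$

**Lemma 3.5.** *For $x\in C$ let $\Psi_k=\|x^k-x\|^2-b\|x^{k-1}-x\|^2+(s-b)\|d^k\|^2$. Then $\Psi_k\ge\frac{\kappa-1}2\|d^k\|^2$, and*

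$$\Psi_{k+1}-\Psi_k+\kappa\|d^k\|^2+2\langle G(x),y^k-x\rangle\le\rho_k:=s\|c^k\|^2+2\ell_k+2\|w^k\|\|e^k\|.\tag{3.4}$$

*Proof.* For all vectors $v,d$ we have $\|v+d\|^2-b\|v\|^2\ge-(b/\eta)\|d\|^2$. The first claim follows because
$$s-b-\frac b\eta=\frac\kappa{2\eta}+\frac12-b\ge\frac{\kappa-1}2 .$$
By monotonicity and $\langle n^k,x^{k+1}-x\rangle\ge0$,
$$\langle G(x),y^k-x\rangle\le-\langle w^k+n^k,y^k-x\rangle\le-\langle w^k,x^{k+1}+\delta d^k-x\rangle-\langle w^k,e^k\rangle+\ell_k .$$
Expanding the inner products gives
$$2\langle w^k,x^{k+1}+\delta d^k-x\rangle=\Psi_{k+1}-\Psi_k+\kappa\|d^k\|^2-(\delta-b)\|c^k\|^2 .$$
Since $\delta-b\le s$, we obtain (3.4). $\Box$

The next lemma bounds $\ell_k$ and $e^k$ by means of an arbitrary feasible comparison point.

**Lemma 3.6.** *For $z^k\in C$ set*
$$r^k=y^k-z^k,\qquad\tau^k=z^k-x^{k+1}-\delta d^k,\qquad\sigma_k=\langle n^k,x^{k+1}-z^k\rangle\ge0 .$$
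*Then $e^k=r^k+\tau^k$ and $2\ell_k+\|r^k\|^2\le2\sigma_k+\|\tau^k+g^k\|^2$.*

*Proof.* The identity is immediate. As $\langle m^k,r^k\rangle\ge0$, (3.2) yields
$$\|r^k\|^2+\langle\tau^k+g^k,r^k\rangle=\langle n^k-m^k,r^k\rangle\le\langle n^k,r^k\rangle=\sigma_k-\ell_k .$$
Now apply Young's inequality. $\Box$

**Lemma 3.7.** *If $\sum_k\|d^k\|^2<\infty$, then $\sum_k\rho_k<\infty$ and $\{x^k\}$ converges weakly to a solution of (1.1).*

*Proof.* Lemma 3.6 with $z^k=x^{k+1}$, together with (3.3), gives $\rho_k=O(\|d^k\|^2+\|d^{k+1}\|^2)$. So $\sum_k\rho_k<\infty$.

Let $x$ be a solution. Then $\Psi_{k+1}\le\Psi_k+\rho_k$ and $\Psi_k$ is bounded below, so $\Psi_k$ converges. Thus $\|x^k-x\|^2-b\|x^{k-1}-x\|^2$ converges. Since $0\le b<1$, so does $\|x^k-x\|^2$.

Moreover, $x^k-y^k\to0$ and $G(y^k)+m^k=x^k-y^k+ad^k-g^k\to0$. For every $x\in C$ we therefore have
$$\langle G(x),x-y^k\rangle\ge\langle G(y^k)+m^k,x-y^k\rangle\to0 .$$
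By Lemma 2.1 all weak cluster points solve (1.1), and Lemma 2.2 applies. $\Box$

It remains to rule out the possibility that

$$E_N:=\sum_{k=1}^N\|d^k\|^2\to\infty.\tag{3.5}$$

Under (3.5), for nonnegative numbers $\phi_k$ and vectors $f^k$, both of which may depend on $N$, define

$$\mathcal M(\phi)=\limsup_{N\to\infty}\frac1{E_N}\sum_{k=1}^{N-1}\phi_k,\qquad[f]=\mathcal M(\|f\|^2)^{1/2}.$$

The triangle and Cauchy–Schwarz inequalities hold for $[\,\cdot\,]$. We have $[w]\le2$, and $[g]\le2h(1+|\delta|)$ by (3.3).

Sum (3.4) over $1\le k<N$ with $x$ a solution, and use the lower bound on $\Psi_N$. This gives $\kappa E_N\le\|d^N\|^2+2\Psi_1+2\sum_{k<N}\rho_k$. So (3.5) implies

$$\kappa\le\limsup_N\frac{\|d^N\|^2}{E_N}+2s[c]^2+4\mathcal M(\ell)+4[w][e].\tag{3.6}$$

To bound the right-hand side we average the future of the orbit. Let $p=\max\{s,1\}$ and $q=1-1/p$. For each $N$ define, backwards in time,

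$$\hat x^{N+1}=x^N,\qquad\hat x^k=(1-q)x^k+q\hat x^{k+1}\quad(0\le k\le N).$$

All these points lie in $C$. Put $v^k=\hat x^{k+1}-\hat x^k$ for $k\le N$, and $u^k=p(v^k-v^{k+1})$ for $k<N$. Then $v^N=0$, and

$$\hat x^k=x^k+(p-1)v^k,\qquad d^{k+1}=v^k+qu^k=v^{k+1}+u^k.\tag{3.7}$$

Consequently $v^k=(1-q)\sum_{j=k+1}^Nq^{j-k-1}d^j$, so $\sum_k\|v^k\|^2\le E_N$ and $[u]\le2$. Also $\|v^1\|^2\le E_J+q^{J-1}E_N$ for each fixed $J\ge2$. Under (3.5) it follows that $\|v^1\|^2$ and $\|u^0\|^2$ are $o(E_N)$. Since $c^k=qu^k-u^{k-1}$ and $d^N=u^{N-1}$, we have $[c]\le2[u]$, and (3.6) gives

$$\kappa\le(1+8s)[u]^2+4\mathcal M(\ell)+8[e].\tag{3.8}$$

Finally, set

$$S_k=\langle n^k,u^k\rangle=\langle n^k,d^{k+1}\rangle+\langle n^k,-v^{k+1}\rangle.\tag{3.9}$$

Both terms on the right are nonnegative. This is because $n^k\in N_C(x^{k+1})$, the points $x^k$ and $\hat x^{k+2}$ lie in $C$, and $v^{k+1}=(1-q)(\hat x^{k+2}-x^{k+1})$.

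**Lemma 3.8.** *Assume (3.5), and let $\kappa_p=2\eta p-(1+b)\ge\kappa$ and $Y=[\,y^k-\hat x^{k+1}]$. Then $Y<\infty$, and*
$$[u]\le\frac{2ph}{\kappa_p}\,Y,\qquad\mathcal M(S)\le hY[u].$$

*Proof.* Finiteness of $Y$ follows from (3.3) and (3.7). All sums below run over $1\le k<N$. By (3.7), $w^k=\eta v^k+qu^k-bu^{k-1}$. Furthermore,
$$\langle v^k,u^k\rangle=\frac p2\big(\|v^k\|^2-\|v^{k+1}\|^2\big)+\frac1{2p}\|u^k\|^2 .$$
Using $v^N=0$ and $2\langle u^{k-1},u^k\rangle\le\|u^{k-1}\|^2+\|u^k\|^2$, we get
$$\sum\langle w^k,u^k\rangle\ge\Big(\frac\eta{2p}+q-b\Big)\sum\|u^k\|^2-\frac b2\|u^0\|^2=\frac{\kappa_p}{2p}\sum\|u^k\|^2-o(E_N).$$
Summation by parts and monotonicity give
$$\sum\langle G(\hat x^{k+1}),u^k\rangle=p\sum\langle G(\hat x^{k+1})-G(\hat x^k),v^k\rangle+p\langle G(\hat x^1),v^1\rangle\ge-o(E_N),$$
where we used $\|G(\hat x^1)\|\le\|G(x^1)\|+hp\|v^1\|$. Now pair $w^k+n^k+G(y^k)=0$ with $u^k$ and sum. The result is
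$$\frac{\kappa_p}{2p}\sum\|u^k\|^2+\sum S_k\le h\sum\|y^k-\hat x^{k+1}\|\,\|u^k\|+o(E_N).$$
Both terms on the left are nonnegative, so both claims follow on dividing by $E_N$. $\Box$

**Theorem 3.9.** *Assume Conditions 3.1–3.3 and (1.3). There is $h_0>0$, depending only on $a$ and $b$, such that for $\gamma L\le h_0$ every sequence generated by Algorithm 3.4 satisfies $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and converges weakly to a solution of (1.1). If $a\ge b$, one may take $h_0=\kappa/(40s^2)$.*

*Proof.* By Lemma 3.7 it suffices to derive a contradiction from (3.5).

*Case $a\ge b$.* Here $p=s\ge1$ and $\kappa_p=\kappa$. Let $\varepsilon=1/40$, $h\le\varepsilon\kappa/s^2$ and $H=hs$. By (3.1), $h\le\varepsilon$ and $H\le\min\{\varepsilon\kappa,2\varepsilon\}$.

Apply Lemma 3.6 with $z^k=\hat x^{k+1}=x^{k+1}+\delta v^{k+1}$. Then $[r]=Y$, and (3.9) and (3.7) give
$$\sigma_k\le\delta S_k,\qquad\tau^k=\delta(v^{k+1}-d^k)=-\delta\,(u^k/s+u^{k-1}).$$
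Lemma 3.8 therefore yields
$$[u]\le\frac{2\varepsilon}sY,\qquad[\tau]\le s[u]\le2\varepsilon Y,\qquad\mathcal M(\sigma)\le2\varepsilon^2Y^2 .$$
As $[g]\le2H$, Lemma 3.6 shows that each of $Y^2$ and $2\mathcal M(\ell)$ is at most
$$4\varepsilon^2Y^2+(2\varepsilon Y+2H)^2\le(4\varepsilon Y+2H)^2 .$$
It follows that
$$Y\le3H,\qquad2\mathcal M(\ell)\le9H^2,\qquad[e]\le\tfrac72H,\qquad[u]\le\frac H{3s}.$$
Inserting these bounds in (3.8) gives $\kappa\le19H^2+28H\le29H\le\frac{29}{40}\kappa$, which is impossible.

*Case $a<b$.* Here $p=1$ and $\hat x^k=x^k$ for $k\le N$. The constants in $O(\cdot)$ below depend only on $a$ and $b$. By (3.3), $Y=O(1)$. So Lemma 3.8 gives $[u]=O(h)$ and $\mathcal M(S)=O(h^2)$.

Since $-1/2<\delta<0$, the point $z^k=x^{k+1}+\delta d^{k+1}$ lies in $C$. For this choice $\sigma_k\le S_k$ by (3.9), and $\tau^k=\delta c^k$. As $[c]$ and $[g]$ are $O(h)$, Lemma 3.6 gives $[e]=O(h)$ and $\mathcal M(\ell)=O(h^2)$. Then (3.8) reads $\kappa=O(h)$, which is false for small $h$. $\Box$

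Without constraints, much longer steps are allowed when $b$ is close to $1$.

**Theorem 3.10.** *Assume Conditions 3.1–3.3 with $C=\mathcal H$. Let $b<1$ and $\eta s\ge2$. Then the conclusions of Theorem 3.9 hold whenever $\gamma L\le\sqrt\eta/(60s)$.*

*Proof.* We have $s\ge2$ and $\kappa-1\ge2\eta s-3\ge\eta s/2$, so (1.3) holds. Let $\varepsilon=1/60$ and suppose (3.5). Now $n^k=m^k=0$. Hence $\ell_k=0$ and $[e]=[g]\le2hs\le2\varepsilon\sqrt\eta$.

For $k\ge2$,
$$c^k-bc^{k-1}=G(y^{k-1})-G(y^k),\qquad\|y^k-y^{k-1}\|\le2\|d^k\|+a\|c^{k-1}\| .$$
Setting $c^0=0$, we obtain $\eta[c]\le[c^k-bc^{k-1}]\le h(2+a[c])$. Therefore $[c^k-c^{k-1}]\le2h(2+a[c])$.

Apply Lemma 2.3 to $f=(d^1,\dots,d^N)\in\mathcal H^N$ and $B=T-I$, where $T(f_1,\dots,f_N)=(0,f_1,\dots,f_{N-1})$. This gives
$$[c]^2\le2[c^k-c^{k-1}]\le8h+4ah[c].$$
Since $h\le\varepsilon\eta/2$ and $ah\le\varepsilon\sqrt\eta$, we conclude that $[c]^2\le16h+16a^2h^2\le9\varepsilon\eta$. In particular $[w]\le[c]+\eta\le2\sqrt\eta$. By (3.6),
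$$\eta s/2\le\kappa-1\le18\varepsilon\eta s+16\varepsilon\eta\le26\varepsilon\eta s,$$
a contradiction. Lemma 3.7 completes the proof. $\Box$

### 3.2 Convergence rate

**Theorem 3.11.** *Under the hypotheses of Theorem 3.9 or Theorem 3.10, including the bound on $\gamma L$, let $\bar y^t=\frac1t\sum_{k=1}^ty^k$. There is $M<\infty$, independent of $t$ and $x$, such that*
$$\langle F(x),\bar y^t-x\rangle\le\frac{\|x-x^1\|^2+M}{2\gamma t}\qquad(x\in C,\ t\ge1).$$

*Proof.* Sum (3.4) over $1\le k\le t$. We have $\Psi_1\le\|x^1-x\|^2+s\|d^1\|^2$ and $\Psi_{t+1}\ge-\frac12\sup_k\|d^k\|^2$. The series $\sum_k\rho_k$ converges by Lemma 3.7 and does not depend on $x$. $\Box$

## 4 The limits of the inertial parameters and of the step size

**Definition 4.1.** A number $h>0$ is *safe* for $(a,b)$ if Algorithm 3.4 converges weakly to a solution for every Hilbert space, every problem satisfying Conditions 3.1–3.3, every $\gamma>0$ with $\gamma L\le h$, and all $x^0,x^1\in C$. Let $\Gamma(a,b)$ be the supremum of the safe numbers, or $0$ if there are none. Define $\Gamma_0(a,b)$ in the same way, using only problems with $C=\mathcal H$.

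Clearly $\Gamma\le\Gamma_0$.

### 4.1 The unconstrained obstruction

We begin with the standard rotation example.

**Lemma 4.2.** *If $\Gamma_0(a,b)>0$, then (1.3) holds and $\Gamma_0(a,b)\le\min\{1,\,3\sqrt\eta/s\}$.*

*Proof.* Let $h$ be safe for unconstrained problems. Take $C=\mathbb R^2=\mathbb C$ and $G(x)=ihx$. The iteration becomes $x^{k+1}=Bx^k-Dx^{k-1}$, where
$$B=1+b-h^2-ih(1+a),\qquad D=b-iah .$$
The only solution of the VI is $0$, so both characteristic roots lie in the open unit disc. Hence $R:=1-|D|^2=1-b^2-a^2h^2>0$. A calculation gives
$$B-D\bar B=R-h^2s-ih(1+b+ah^2).$$
Lemma 2.4 now yields

$$(1+b+ah^2)^2+h^2s^2<2sR.\tag{4.1}$$

Thus $b<1$, $s>0$ and $(1+b)^2<2s(1-b^2)$, which is (1.3). Also $h^2s^2<2s-1\le s^2$, so $h<1$.

If $a\ge1$, then $s\le2a$, and $R>0$ gives $h^2s^2\le4a^2h^2<8\eta$. If $a<1$, then $s<2$, and (4.1) gives $h^2s^2<4s\eta<8\eta$. In both cases $h<3\sqrt\eta/s$. $\Box$

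### 4.2 A rotating orbit created by the constraints

In the next example the operator is again a rotation field, and the solution is an interior point of $C$. The feasible set nevertheless sustains a nonconvergent orbit at much smaller step sizes.

**Theorem 4.3.** *Assume (1.3) and $\eta/(1+a)\le1/256$, and let $\gamma>0$. There are a compact convex set $C\subset\mathbb R^4$ with $0$ in its interior, an orthogonal skew-symmetric matrix $J$, and a number $L>0$ with*
$$\gamma L\le\frac{80(1-b)}{1+a},$$
*such that the following holds. The VI with $F=LJ$ has the unique solution $0$, but Algorithm 3.4 has an orbit with $\|x^k\|=1$ for all $k$.*

*Proof.* We identify $\mathbb R^4$ with $\mathbb C^2$ and write $(v,z)=v_1\bar z_1+v_2\bar z_2$, so that $\langle v,z\rangle=\operatorname{Re}(v,z)$.

*Step 1: the frequency.* We claim that $\eta(1+a)>1$. For $\eta\le1/2$ this follows from
$$0<\kappa=2\eta(a+\eta)+\eta-2\le2\eta(1+a)-2 .$$
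For $\eta>1/2$ it follows from $1+a\ge256\eta$. Consequently $(1+a)^2>256$, that is, $a>15$.

Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $|1-\omega|^2=15/(a(1+a))$. Then $|1-\omega|\le4/(1+a)\le4\eta$. Put
$$\zeta=1+a(1-\bar\omega),\qquad W=(\omega-1)(1-b\bar\omega),\qquad\xi=W+3|W|\omega .$$
We have $|\zeta|^2=1+a(1+a)|1-\omega|^2=16$, and
$$0<|W|\le|1-\omega|\,(\eta+|1-\omega|)\le\frac{20\eta}{1+a}.$$
Since $2|W|\le|\xi|\le4|W|$, it follows that

$$0<|\xi|\le\frac{80\eta}{1+a}<0.4 .\tag{4.2}$$

*Step 2: the operator.* Let $\chi=(10+\xi)/\bar\zeta$, so that $|\chi|\le2.6$. Define
$$x=\begin{pmatrix}1\\0\end{pmatrix},\quad y=\begin{pmatrix}\chi\\1\end{pmatrix},\quad f=\xi\begin{pmatrix}1\\-\bar\chi\end{pmatrix},\qquad Gv=\frac{(v,f)\,y-(v,y)\,f}{\|y\|^2}.$$
Then $(f,y)=0$, $\|f\|=|\xi|\|y\|$, $Gy=-f$ and $Gf=|\xi|^2y$. So $G$ is complex linear, and $J=G/|\xi|$ is unitary and skew-Hermitian. We take $L=|\xi|/\gamma$ and $F=G/\gamma$. The bound on $\gamma L$ is (4.2).

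*Step 3: the feasible set.* Put
$$n=\bar\omega(f-Wx),\qquad m=\zeta x-Gx-y .$$
For the first vector,

$$(n,x)=3|W|,\qquad|(n,y)|=|W||\chi|<3|W| .\tag{4.3}$$

For the second, note that $(Gx,y)=-(x,Gy)=\bar\xi$, $\zeta\bar\chi=10+\bar\xi$ and $\zeta-\chi=(6-\xi)/\bar\zeta$. Hence

$$(m,y)=9-|\chi|^2\ge2.24,\qquad|(m,x)|\le\frac{6+|\xi|}4+|\xi|\le2 .\tag{4.4}$$

Define
$$C=\{v\in\mathbb C^2:\ |(n,v)|\le(n,x),\ \ |(m,v)|\le(m,y),\ \ \|v\|\le3\}.$$
This set is compact, convex and invariant under multiplication by $\omega$ and $\bar\omega$, and $0$ is an interior point. By (4.3) and (4.4) it contains $x$ and $y$. Its definition shows that $n\in N_C(x)$ and $m\in N_C(y)$.

The origin solves the VI. If $x^*$ is any solution, then $\langle Gx^*,x^*\rangle=0$ gives $\langle Gx^*,v\rangle\ge0$ for all $v\in C$. As $0$ is interior, $Gx^*=0$, and so $x^*=0$.

*Step 4: the orbit.* Let $x^k=\omega^kx$ and $y^k=\omega^ky$. Since $W=\omega-1-b(1-\bar\omega)$, we find
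$$x^k+a(x^k-x^{k-1})-Gx^k=\omega^k(\zeta x-Gx)=y^k+\omega^km,$$
$$x^k+b(x^k-x^{k-1})-Gy^k=\omega^k(\omega x-Wx+f)=x^{k+1}+\omega^{k+1}n .$$
By the invariance of $C$, we have $\omega^km\in N_C(y^k)$ and $\omega^{k+1}n\in N_C(x^{k+1})$. The projections of these two points are therefore $y^k$ and $x^{k+1}$. $\Box$

### 4.3 The exact range and the sharp orders

**Theorem 4.4.** *Let $a,b\ge0$.*

*(i) Each of $\Gamma(a,b)$ and $\Gamma_0(a,b)$ is positive if and only if (1.3) holds.*

*(ii) If $b<1$ and $(1-b)s\ge2$, where $s=1+a-b$, then*
$$\frac{1-b}{40s}\le\Gamma(a,b)\le\frac{256(1-b)}s,\qquad\frac{\sqrt{1-b}}{60s}\le\Gamma_0(a,b)\le\frac{3\sqrt{1-b}}s .$$
*The two upper bounds hold whenever (1.3) does.*

*(iii) For every $b\in[0,1)$,*
$$\frac{(1-b)^2}{80}\le\sup_{a\ge0}\Gamma(a,b)\le512(1-b)^2,\qquad\frac{(1-b)^{3/2}}{120}\le\sup_{a\ge0}\Gamma_0(a,b)\le6(1-b)^{3/2}.$$

*Proof.* Part (i) follows from Theorem 3.9, Lemma 4.2 and $\Gamma\le\Gamma_0$.

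For (ii), the assumption $\eta s\ge2$ gives $a\ge b$ and $\kappa\ge2\eta s-2\ge\eta s$. So the lower bounds come from Theorems 3.9 and 3.10. Now assume only (1.3). Lemma 4.2 gives the upper bound on $\Gamma_0$. If $\eta/(1+a)\le1/256$, Theorem 4.3 gives $\Gamma\le80\eta/(1+a)$. Otherwise Lemma 4.2 gives $\Gamma\le1<256\eta/(1+a)$. It remains to note that $s\le1+a$.

For the lower bounds in (iii), take $a=2/\eta-\eta$, so that $s=2/\eta$. For the upper bounds, use (i), (ii) and the inequality $1/s<2\eta$ from (3.1). $\Box$

The restriction on the step size forces the constant in the $O(1/t)$ rate to blow up as $b\to1$.

**Corollary 4.5.** *Assume (1.3) and $0<\gamma L\le\Gamma(a,b)$. For every integer $t\ge s$ there is a problem on $C=[0,1]$, satisfying Conditions 3.1–3.3 with the given $L$, for which the run from $x^0=x^1=1$ has*
$$\max_{x\in C}\langle F(x),\bar y^t-x\rangle\ge\frac{L}{4096(1-b)\,t}.$$

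*Proof.* Let $F\equiv\eta/(4\gamma t)$. By induction, for $k\le t$ the projections are inactive, $-1/(4t)\le d^k\le0$, and
$$y^k\ge1-\frac{k-1+s}{4t}\ge\frac12 .$$
So $\langle F(0),\bar y^t\rangle\ge\eta/(8\gamma t)$. Now use $\gamma L\le512\eta^2$. $\Box$

## 5 The case of the subgradient extragradient method

With constant parameters, the corresponding method of [6, Section 5.3] starts from $x^0,x^1\in\mathcal H$ and reads

$$\begin{cases}p^k=x^k-\gamma F(x^k)+a(x^k-x^{k-1}),\qquad y^k=P_C(p^k),\\ T_k=\{z\in\mathcal H:\langle p^k-y^k,z-y^k\rangle\le0\},\\ x^{k+1}=P_{T_k}\big(x^k-\gamma F(y^k)+b(x^k-x^{k-1})\big).\end{cases}\tag{5.1}$$

For summable inertia the two methods have parallel convergence theorems. For constant inertia they do not.

**Theorem 5.1.** *Let $a,b\ge0$ and $\gamma,L>0$. Suppose that the sequence $\{x^k\}$ in (5.1) converges to a solution, from all starting points, for every solvable VI in $\mathbb R^2$ whose operator is monotone and $L$-Lipschitz on $\mathbb R^2$. Then (1.3) holds and $a-b\le1/2$. In particular, $b<1/2$.*

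*Proof.* For $C=\mathbb R^2$, (5.1) coincides with Algorithm 3.4. So (1.3) follows from the proof of Lemma 4.2.

Suppose that $a-b>1/2$. Then $\nu=(2+2b)/(1+2a)$ lies in $(0,1)$. Put $D=\sqrt{(1+2a)/(1-\nu)}$ and
$$C=\{z\in\mathbb R^2:(1+2a)|z_1|\le Dz_2\},\qquad F\equiv(0,\ \nu D/\gamma).$$
The unique solution is $0$. We claim that $x^k=\big((-1)^k,\ -(1-\nu)D\big)$ is an orbit of (5.1).

Indeed, $p^k=\big((-1)^k(1+2a),\,-D\big)$ belongs to $N_C(0)$. Thus $y^k=0$ and $T_k=\{z:\langle p^k,z\rangle\le0\}$. Moreover,
$$\langle p^k,x^{k+1}\rangle=-(1+2a)+(1-\nu)D^2=0,$$
$$x^k-\gamma F(y^k)+b(x^k-x^{k-1})=x^{k+1}+\nu p^k .$$
The projection of the last point onto $T_k$ is therefore $x^{k+1}$. This orbit does not converge, contrary to the hypothesis.

Hence $\delta\le1/2$, and $0<\kappa=1-3b+2\eta\delta\le2-4b$. $\Box$

**Remark 5.2.** The orbit of Theorem 4.3 and the two-cycle above can be rescaled so that $\|x^k-x^{k-1}\|\le1$. The normalization of the inertial term used in [6] is then inactive, so it does not remove either example.

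## Conclusions

For a small constant step size, the summability assumption of [6] on the inertial parameters of (1.2) can be replaced by constant values $a,b\ge0$ precisely in the region (1.3). This region contains values of $b$ arbitrarily close to $1$. The best safe value of $\gamma L$ then has order $(1-b)^2$ with constraints and $(1-b)^{3/2}$ without them. Replacing the second projection by a half-space projection excludes every $b\ge1/2$.

We have not determined the order of $\Gamma(a,b)$ near the boundary of (1.3), the exact parameter region of (5.1), or the effect of variable step sizes.

## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), 3–11.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, *AISTATS*, 2020.

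[3] R. I. Boţ, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, *J. Mach. Learn. Res.* 24 (2023).

[4] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011), 318–335.

[5] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.

[6] Q.-L. Dong, A. Gibali, D. Jiang, Y. Tang, Bounded perturbation resilience of extragradient-type methods and their applications, *J. Inequal. Appl.* (2017), arXiv:1711.01937.

[7] Q.-L. Dong, Y.-Y. Lu, J. Yang, The extragradient algorithm with inertial effects for solving the variational inequality, *Optimization* 65 (2016), 2217–2226.

[8] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

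[9] K. Huang, S. Zhang, A unifying framework of accelerated first-order approach to strongly monotone variational inequalities, arXiv preprint, 2021.

[10] T. Kato, On an inequality of Hardy, Littlewood, and Pólya, *Adv. Math.* 7 (1971), 217–218.

[11] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12 (1976), 747–756.

[12] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016), 57–95.

[13] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020), 1451–1472.

[14] M. Sedlmayer, D.-K. Nguyen, R. I. Boţ, A fast optimistic method for monotone variational inequalities, *ICML*, 2023.

[15] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968), 89–108.
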